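\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathring{\mathcal{E}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Asymptotic Equivalence for Spectral Density\\[0.3cm] Estimation by Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golubev, Nussbaum and Zhou proved that $n$ values of a stationary Gaussian
sequence, with spectral density $f$ of Sobolev smoothness $\alpha>1/2$, are
asymptotically equivalent in Le Cam's sense to $n$ independent centered
Gaussians whose variances are local averages of $f$. We give a short and
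elementary proof. The equivalence map takes the real Fourier coefficients of
the series and multiplies them by independent random signs. After this
operation the correlations affect the relative entropy only to fourth order.
No preliminary estimator, localization or sample splitting is needed. The proof
gives explicit Markov kernels in both directions and a rate of convergence, and
it extends to compact classes of smoothness $1/2$.
\end{abstract}

\noindent{\small\textit{Key words and phrases.} Le Cam distance, Toeplitz
covariance, Gaussian scale model, Hartley transform, sign randomization,
periodogram.}

\section{Introduction and main results}

Inference in the frequency domain usually treats the Fourier coefficients of a
stationary series as if they were independent. Le Cam's theory of experiments
gives a way to justify this. Let $y^{(n)}=(y(1),\ldots,y(n))'$ be a stretch of
a real, centered, stationary Gaussian sequence with spectral density $f$. Its
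covariance matrix $\Gamma_n(f)$ has entries $\gamma_f(s-t)$, where
\[
\gamma_f(h)=\int_{-\pi}^{\pi}e^{\ii h\omega}f(\omega)\,d\omega .
\]
Cut $[-\pi,\pi]$ into $n$ equal intervals. The midpoint of the $j$th interval
and the mean of $f$ over it are
\[
\omega_{j,n}=\frac{(2j-1)\pi}{n}-\pi,\qquad
J_{j,n}(f)=n\int_{(j-1)/n}^{j/n}f(2\pi x-\pi)\,dx .
\]
For a set $\Sigma$ of spectral densities, the two experiments to be compared
are the time series and the Gaussian scale model,
\[
\cE_n=\bigl(N_n(0,\Gamma_n(f)),\ f\in\Sigma\bigr),\qquad
\cS_n=\Bigl(\bigotimes_{j=1}^{n}N(0,J_{j,n}(f)),\ f\in\Sigma\Bigr).
\]
Their Le Cam distance $\Delta$ is defined at the end of this section. Let
$\Sigma_{\alpha,M}$ consist of the even functions $f$ on $[-\pi,\pi]$ with
\[
f\geq M^{-1},\qquad
\gamma_f^2(0)+\sum_{h\in\mathbb{Z}}|h|^{2\alpha}\gamma_f^2(h)\leq M .
\]
Our purpose is a simple proof of the following result, which is Theorem 1.1 of
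Golubev, Nussbaum and Zhou (2010), cited below as GNZ.

\begin{theorem}\label{thm-main}
If $\Sigma\subset\Sigma_{\alpha,M}$ for some $M>0$ and $\alpha>1/2$, then
$\Delta(\cE_n,\cS_n)\to0$ as $n\to\infty$.
\end{theorem}

The argument gives a bound for each $n$ at no extra cost.

\begin{theorem}\label{thm-bound}
Let $\Sigma$ be a set of even spectral densities with $L^{-1}\leq f\leq L$, and
put $\tau(r)=\sup_{f\in\Sigma}\sum_{h>r}h\,\gamma_f^2(h)$. Then for all
integers $1\leq r<n$,
\[
\Delta^2(\cE_n,\cS_n)\leq C\Bigl(\frac{r^2}{n}+\tau(r)\Bigr),
\]
where $C$ depends only on $L$.
\end{theorem}

Theorem \ref{thm-main} is a special case. For $f\in\Sigma_{\alpha,M}$ the
Cauchy--Schwarz inequality gives
\[
2\pi f\leq\sum_{h}|\gamma_f(h)|\leq
M^{1/2}\Bigl(1+2\sum_{h\geq1}h^{-2\alpha}\Bigr)^{1/2},
\]
so a suitable $L$ exists, and $\tau(r)\leq Mr^{1-2\alpha}$. The choice
$r=\lfloor n^{1/(2\alpha+1)}\rfloor$ yields
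\[
\Delta(\cE_n,\cS_n)=O\bigl(n^{-(2\alpha-1)/(4\alpha+2)}\bigr).
\]
We do not claim that this rate is optimal. More generally, Theorem
\ref{thm-bound} gives asymptotic equivalence whenever $\tau(r)\to0$. This
includes compact subsets of the periodic Sobolev space of index $1/2$ which
satisfy $L^{-1}\leq f\leq L$.

The map from $\cE_n$ to $\cS_n$ takes one line. With independent fair signs
$\varepsilon_j=\pm1$, independent of the data, it is
\begin{equation}\label{map}
\hat z_j=\frac{\varepsilon_j}{\sqrt{2\pi n}}\sum_{t=1}^{n}
\bigl(\cos(t\omega_{j,n})+\sin(t\omega_{j,n})\bigr)\,y(t),\qquad j=1,\ldots,n .
\end{equation}
The role of the signs can be seen informally as follows. For smooth $f$, the
$n^2$ or so correlations between Fourier coefficients are of order $1/n$. The
relative entropy with respect to independence behaves like the sum of their
squares, which does not tend to zero. Indeed GNZ (Section 2) show that the
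Fourier transform alone fails to give a total variation approximation.
Equivalently, the conditional mean $\mu_j$ of one coefficient given its
predecessors is of order $n^{-1/2}$, and it contributes about $\mu_j^2$ to the
relative entropy. A random sign lowers this contribution to $\mu_j^4$, and the
total becomes negligible.

The following points relate the proof to earlier work.

\textbf{1.} \textit{The original proof.} GNZ place $\cE_n$ between two scale
models. For the upper bracket they truncate a slightly longer periodic process.
We keep this idea, and Sections \ref{sec-periodic} and \ref{sec-upper} are a
variant of their argument. Their lower bracket uses a local equivalence, sample
splitting, preliminary estimators and a globalization step. A further argument,
based on gamma laws and Besov embeddings, shows that the brackets meet. Here
all of these steps are replaced by Lemma \ref{lem-signs} and its application in
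Proposition \ref{prop-lower}.

\textbf{2.} \textit{Explicit maps and later methods.} Explicit equivalence maps
are known for regression (Brown and Low, 1996) and for density estimation
(Brown, Carter, Low and Zhang, 2004). GNZ left open the problem of finding
simple ones for Theorem \ref{thm-main}; formula (\ref{map}) and Remark
\ref{rem-maps} provide them. Butucea, Meister and Rohde (2024) treat general
Gaussian covariance models by a localization without sample splitting and a
central limit theorem in total variation. They need an approximating space of
dimension $K_n$ with $K_n^{10}\log n=o(n)$, which is too small for $\alpha$
near $1/2$. Nussbaum and Szko{\l}a (2025) study a quantum analogue, using a
circulant approximation and a preliminary estimator.

\textbf{3.} \textit{Random signs.} The real Fourier transform in (\ref{map}) is
that of Hartley (1942). Randomizing Fourier phases is the surrogate data method
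of Theiler et al.\ (1992), and it is known to produce circularly stationary
series; see Mammen et al.\ (2009). It is also known that averaging a Gaussian
law over signs cancels the term linear in the correlations; Zhang (2026,
Appendix C.3) is a recent instance. We have not seen these ideas used to bound
a Le Cam distance.

\textbf{4.} \textit{The periodogram.} Let
$I_n(\omega)=(2\pi n)^{-1}|\sum_t e^{-\ii t\omega}y(t)|^2$. Whatever the signs,
$I_n(\omega_{j,n})=(\hat z_j^2+\hat z_{n+1-j}^2)/2$. Proposition
\ref{prop-lower} therefore shows that the whole vector of ordinates with
$\omega_{j,n}>0$ is approximated in total variation, uniformly over
$\Sigma_{\alpha,M}$, by independent exponentials with means $J_{j,n}(f)$. For
odd $n$ these $\omega_{j,n}$ are the usual Fourier frequencies. This may be
compared with the contiguity of the Whittle measure, proved by Choudhuri,
Ghosal and Roy (2004).

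\textbf{5.} \textit{White noise.} GNZ also state that, under an additional
Besov condition, $\cS_n$ is asymptotically equivalent to Gaussian white noise
with drift $\log f$. They refer to Zhou (2004) for the proof; H\"older classes
are covered by Grama and Nussbaum (1998). That separate result on independent
observations is neither used nor reproved here.

In the rest of the paper $\Sigma$ is as in Theorem \ref{thm-bound}, an integer
$r\geq1$ is fixed, and
\[
\eta_m=\frac{r^2}{m}+\tau(r).
\]
The letter $C$ stands for varying constants that depend only on $L$. In
particular all bounds are uniform over $f\in\Sigma$.

\paragraph{Comparison of experiments.}
For $\cE=(P_f,\,f\in\Sigma)$ and $\mathcal{F}=(Q_f,\,f\in\Sigma)$ put
\[
\delta(\cE,\mathcal{F})=\inf_K\sup_{f\in\Sigma}\|KP_f-Q_f\|_{TV},\qquad
\Delta(\cE,\mathcal{F})=\max\{\delta(\cE,\mathcal{F}),\delta(\mathcal{F},\cE)\},
\]
where $K$ runs over Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.
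Composing kernels shows that $\delta$ obeys the triangle inequality. We bound
total variation through the relative entropy $\KL(P,Q)=\int\log(dP/dQ)\,dP$,
using Pinsker's inequality $\|P-Q\|_{TV}^2\leq\KL(P,Q)/2$.

\section{A periodic form of the scale model}\label{sec-periodic}

Write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, so that
$\|A\|^2=\sum_{s,t}A_{st}^2$, and $|A|$ for the operator norm. Call a symmetric
matrix \textit{regular} if its eigenvalues lie in $[L^{-1},L]$. Regularity
passes to principal submatrices and is preserved by orthogonal conjugation. The
following standard bound (compare Lemma 2.1 of GNZ) is verified in the
Appendix.

\begin{lemma}\label{lem-gauss}
If $A$ and $B$ are regular, then $\KL(N(0,A),N(0,B))\leq C\|A-B\|^2$.
\end{lemma}

Let $a_h=a_{-h}=\gamma_f(h)/2\pi$ be the Fourier coefficients of $f$. They
satisfy $\sum_h a_h^2\leq L^2$ and $\sum_{h>r}ha_h^2\leq\tau(r)$. Dividing the
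data by $\sqrt{2\pi}$, we take the laws in $\cE_m$ to be $N_m(0,T_m)$ with
$T_m=(a_{s-t})_{s,t=1}^m$. This matrix is regular, because
\[
x'T_mx=\frac1{2\pi}\int_{-\pi}^{\pi}
\Bigl|\sum_{t=1}^m x_te^{\ii t\omega}\Bigr|^2f(\omega)\,d\omega .
\]
Abbreviate $\omega_j=\omega_{j,m}$ and $J_j=J_{j,m}(f)$. The laws in $\cS_m$
are $N_m(0,D_m)$, where $D_m=\mathrm{diag}(J_1,\ldots,J_m)$ is also regular.
Summing a geometric series gives, for integer $h$,
\begin{equation}\label{geom}
\frac1m\sum_{j=1}^m e^{\ii h\omega_j}=
\begin{cases}
(-1)^{l(m+1)}, & h=lm,\ l\in\mathbb{Z},\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
Let $U_m$ be the matrix with columns $u_1,\ldots,u_m$ given by
\[
u_j(t)=m^{-1/2}\bigl(\cos(t\omega_j)+\sin(t\omega_j)\bigr),\qquad t=1,\ldots,m .
\]
Then $m\,u_j(s)u_j(t)=\cos((s-t)\omega_j)+\sin((s+t)\omega_j)$. Since
$\omega_{m+1-j}=-\omega_j$, the sines cancel on summing over $j$, and
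(\ref{geom}) shows that $U_m$ is orthogonal. They also cancel with the weights
$J_j=J_{m+1-j}$. Hence the regular matrix $\tilde T_m=U_mD_mU_m'$ has entries
$c_{s-t}$, where
\begin{equation}\label{c-def}
c_h=c_{-h}=\frac1m\sum_{j=1}^m J_je^{-\ii h\omega_j}.
\end{equation}
Thus $\cS_m$ is an exact rotation of a periodic process (antiperiodic if $m$ is
even). The next lemma says that $\tilde T_m$ is close to $T_m$ outside two
corners of size $r$.

\begin{lemma}\label{lem-corner}
We have
\[
\sum_{|s-t|<m-r}(T_m-\tilde T_m)_{st}^2\leq C\eta_m .
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=\sin(\pi x)/(\pi x)$, with $\phi(0)=1$. Integrating the Fourier
series of $f$ term by term gives $J_j=\sum_p a_p\phi(p/m)e^{\ii p\omega_j}$. By
(\ref{geom}) and (\ref{c-def}),
\[
c_h=\phi(h/m)\,a_h+\sum_{l\neq0}\pm\,\phi(l+h/m)\,a_{h+lm}.
\]
For $0\leq x\leq1$ we have $|1-\phi(x)|\leq Cx$ and $\sum_l\phi^2(l+x)\leq C$.
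So for $0\leq h<m$, by Cauchy--Schwarz,
\[
(c_h-a_h)^2\leq C\frac{h^2}{m^2}a_h^2+C\sum_{l\neq0}a_{h+lm}^2 .
\]
At most $2(m-h)$ pairs have $|s-t|=h$, so the sum in the lemma is at most
\[
C\sum_{0\leq h<m}\frac{h^2}{m}a_h^2
+C\sum_{0\leq h<m-r}\ \sum_{l\neq0}(m-h)\,a_{h+lm}^2 .
\]
Splitting the first sum at $h=r$ bounds it by $L^2r^2/m+\tau(r)$. In the second
sum the integers $p=h+lm$ are distinct and satisfy $|p|\geq m-h>r$. It is
therefore at most $\sum_{|p|>r}|p|a_p^2\leq2\tau(r)$.
\end{proof}

\section{Upper informativity bound}\label{sec-upper}

As in Section 3 of GNZ, the corners can be removed by discarding $r$
observations.

\begin{proposition}\label{prop-upper}
If $k\geq1$ and $m=k+r$, then $\delta^2(\cS_m,\cE_k)\leq C\eta_m$.
\end{proposition}

\begin{proof}
Given $z\sim N_m(0,D_m)$, keep the first $k$ coordinates of $U_mz$. Their
covariance is the upper left $k\times k$ block of $\tilde T_m$. In this block
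$|s-t|<m-r$, so by Lemma \ref{lem-corner} its squared Euclidean distance from
$T_k$ is at most $C\eta_m$. Apply Lemma \ref{lem-gauss} and Pinsker's
inequality.
\end{proof}

\section{Lower informativity bound}

We now show that random signs turn the time series into the scale model. They
do so even if the series has first been padded with a few artificial
observations, and this will make up for the loss in Proposition
\ref{prop-upper}.

\subsection{Random signs}

For a random vector $X$ in $\mathbb{R}^m$ write
$\varepsilon X=(\varepsilon_1X_1,\ldots,\varepsilon_mX_m)'$, where the
$\varepsilon_j$ are independent fair signs, independent of $X$.

\begin{lemma}\label{lem-signs}
Let $A$ and $D=\mathrm{diag}(d_1,\ldots,d_m)$ be regular, and let
$X\sim N_m(0,A)$. Then
\[
\KL\bigl(\mathcal{L}(\varepsilon X),N_m(0,D)\bigr)\leq
C\sum_{j=1}^m\Bigl[(A_{jj}-d_j)^2+\Bigl(\sum_{i<j}A_{ij}^2\Bigr)^2\Bigr].
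\]
\end{lemma}

\begin{proof}
Start in one dimension. For $\mu\in\mathbb{R}$ and $v,d\in[L^{-1},L]$, the
mixture $Q_{\mu,v}=\frac12N(\mu,v)+\frac12N(-\mu,v)$ has log-density
\[
\log\cosh\frac{\mu x}{v}-\frac{\mu^2}{2v}+\frac{v-d}{2vd}\,x^2-\frac12\log\frac vd
\]
with respect to $N(0,d)$. Since $\log\cosh t\leq t^2/2$ and $Q_{\mu,v}$ has
second moment $v+\mu^2$,
\begin{align}
\KL(Q_{\mu,v},N(0,d))
&\leq\frac{\mu^4}{2v^2}+\frac{\mu^2(v-d)}{2vd}
+\frac12\Bigl(\frac vd-1-\log\frac vd\Bigr)\nonumber\\
&\leq C\bigl(\mu^4+(v-d)^2\bigr).\label{scalar}
\end{align}

Now let $b_j=(A_{ij})_{i<j}$ and $A_{<j}=(A_{il})_{i,l<j}$. Given
$X_1,\ldots,X_{j-1}$, the variable $X_j$ has law $N(\mu_j,v_j)$, where $\mu_j$
is linear in $X_1,\ldots,X_{j-1}$ and
\[
\mu_j\sim N(0,q_j),\qquad q_j=b_j'A_{<j}^{-1}b_j\leq L\|b_j\|^2,\qquad
v_j=A_{jj}-q_j
\]
(with $q_1=0$). Clearly $v_j\leq L$. Also $v_j\geq L^{-1}$, since $v_j$ is the
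variance of $X_j-\mu_j=w'X$ for a vector $w$ with $w_j=1$.

The law of $\varepsilon_jX_j$ given $(X_i,\varepsilon_i)_{i<j}$ is
$Q_{\mu_j,v_j}$. Its law given only $(\varepsilon_iX_i)_{i<j}$ is a conditional
average of these measures. The chain rule and the convexity of relative entropy
(see the Appendix), followed by (\ref{scalar}), give
\begin{align*}
\KL\bigl(\mathcal{L}(\varepsilon X),N_m(0,D)\bigr)
&\leq\sum_{j=1}^m\mathrm{E}\,\KL\bigl(Q_{\mu_j,v_j},N(0,d_j)\bigr)\\
&\leq C\sum_{j=1}^m\bigl(3q_j^2+(A_{jj}-d_j-q_j)^2\bigr).
\end{align*}
The claim follows from $q_j\leq L\|b_j\|^2$.
\end{proof}

\subsection{The padded time series}

\begin{proposition}\label{prop-lower}
Let $1\leq k\leq m\leq k+2r$. Form $x\in\mathbb{R}^m$ by appending $m-k$
independent standard normals to an observation from $N_k(0,T_k)$, and let
$X=U_m'x$. Then
\[
\KL\bigl(\mathcal{L}(\varepsilon X),N_m(0,D_m)\bigr)\leq C\eta_m,
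\qquad\text{and hence}\qquad\delta^2(\cE_k,\cS_m)\leq C\eta_m .
\]
\end{proposition}

\begin{proof}
The covariance $B=\mathrm{diag}(T_k,I_{m-k})$ of $x$ is regular, so
$R=B-\tilde T_m$ satisfies $|R|\leq L$. Let $\Pi$ be the projection onto the
coordinates in
\[
S=\{t\in\{1,\ldots,m\}:\ t\leq r\ \text{ or }\ t>k-r\},
\]
a set of at most $4r$ elements. Write $R=\Pi R\Pi+G$, so that $|G|\leq2L$.

We first check that $G$ is small. By symmetry,
$\|G\|^2\leq2\sum_{s\notin S}\sum_tR_{st}^2$. If $s\notin S$, then
$|s-t|<m-r$ for every $t$. Moreover $B_{st}=(T_m)_{st}$ unless $t>k$, in which
case $B_{st}=0$ and $t-s>r$. Each value $h$ of $t-s$ arises from at most $h$
pairs with $s\leq k<t$. By Lemma \ref{lem-corner},
\begin{equation}\label{G-small}
\|G\|^2\leq4\sum_{|s-t|<m-r}(T_m-\tilde T_m)_{st}^2+4\sum_{h>r}ha_h^2\leq C\eta_m .
\end{equation}

The part $\Pi R\Pi$ need not be small. However $u_j(t)^2\leq2/m$, so
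$\|\Pi u_j\|^2\leq8r/m$ for every $j$. The covariance $A=U_m'BU_m$ of $X$ is
regular, and $A-D_m=U_m'RU_m$. Therefore
\begin{align*}
|A_{jj}-J_j|=|u_j'Ru_j|&\leq L\|\Pi u_j\|^2+\|Gu_j\|,\\
\sum_{i<j}A_{ij}^2\leq\|Ru_j\|^2&\leq2L^2\|\Pi u_j\|^2+2\|Gu_j\|^2 .
\end{align*}
As $\|Gu_j\|\leq2L$, both right sides are at most $C(r/m+\|Gu_j\|)$. Lemma
\ref{lem-signs} and (\ref{G-small}) now bound the relative entropy by
\[
C\sum_{j=1}^m\Bigl(\frac{r^2}{m^2}+\|Gu_j\|^2\Bigr)
=C\Bigl(\frac{r^2}{m}+\|G\|^2\Bigr)\leq C\eta_m .
\]
The construction of $\varepsilon X$ from the observation does not involve $f$,
so Pinsker's inequality gives the bound on the deficiency.
\end{proof}

\subsection{Combining the two bounds}

\begin{proof}[Proof of Theorem \ref{thm-bound}]
Proposition \ref{prop-lower} with $k=m=n$ gives
$\delta(\cE_n,\cS_n)\leq C\eta_n^{1/2}$. In the other direction,
\begin{equation}\label{chain}
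\delta(\cS_n,\cE_n)\leq\delta(\cS_n,\cE_{n-r})+\delta(\cE_{n-r},\cS_{n+r})
+\delta(\cS_{n+r},\cE_n).
\end{equation}
Proposition \ref{prop-upper} applies to the first and third terms, and
Proposition \ref{prop-lower} to the second. Since $\eta_{n+r}\leq\eta_n$, each
term is at most $C\eta_n^{1/2}$.
\end{proof}

\begin{remark}\label{rem-maps}
\upshape The kernel from $\cE_n$ to $\cS_n$ is (\ref{map}). The reverse kernel
can be read from (\ref{chain}). Apply $U_n$, keep the first $n-r$ coordinates
and append $2r$ standard normals. Then apply $U_{n+r}'$, randomize the signs
and apply $U_{n+r}$. Finally keep the first $n$ coordinates and multiply by
$\sqrt{2\pi}$. With $r=\lfloor n^{1/3}\rfloor$, for example, the same pair of
kernels works for all $\alpha>1/2$ and $M>0$.
\end{remark}

\section{Appendix: facts on relative entropy}

\subsection{Chain rule and convexity}

Besides Pinsker's inequality, we have used two textbook facts (Cover and
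Thomas, 2006). The chain rule states that for a random vector $Z$ in
$\mathbb{R}^m$ and probability measures $Q_j$ on $\mathbb{R}$,
\[
\KL\Bigl(\mathcal{L}(Z),\bigotimes_{j=1}^mQ_j\Bigr)
=\sum_{j=1}^m\mathrm{E}\,\KL\bigl(\mathcal{L}(Z_j\mid Z_1,\ldots,Z_{j-1}),Q_j\bigr).
\]
Convexity states that for a mixture with mixing distribution $\nu$,
\[
\KL\Bigl(\int P_\theta\,\nu(d\theta),Q\Bigr)\leq\int\KL(P_\theta,Q)\,\nu(d\theta).
\]
For the laws with densities considered here, these follow from factorizing the
joint density and from Jensen's inequality for $x\log x$, respectively.

\subsection{Proof of Lemma \ref{lem-gauss}}

The eigenvalues $\lambda_i$ of $B^{-1/2}AB^{-1/2}$ lie in $[L^{-2},L^2]$. On
this interval $\lambda-1-\log\lambda\leq C(\lambda-1)^2$. Hence
\begin{align*}
\KL(N(0,A),N(0,B))&=\frac12\sum_i(\lambda_i-1-\log\lambda_i)\\
&\leq C\|B^{-1/2}(A-B)B^{-1/2}\|^2\leq CL^2\|A-B\|^2 .\quad\rule{0.5em}{0.5em}
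\end{align*}

\end{document}
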